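# A Conditional Structural Dichotomy for Optimization Under Smooth DNNF Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear costs can be minimized efficiently over the models of a DNNF circuit, whereas quadratic submodular costs are already NP-hard. We determine which structural restrictions restore tractability. The restrictions considered prescribe the scopes of the cost function and the vtrees along which a smooth DNNF circuit may derive its models. Assuming a non-uniform, almost-everywhere form of FPT ≠ W[1], minimization takes non-uniform polynomial time exactly when each permitted vtree can be recursively split into parts that cut constantly many tree edges and logarithmically many disjoint cost interactions. A similar criterion identifies all the structural parameters that give fixed-parameter tractability. The algorithm is unconditional and handles circuits with exponentially many vtrees. The lower bound uses only sentential decision diagrams and unweighted cut functions.

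## 1 INTRODUCTION

Many applications of constraint optimization explore one set of feasible solutions under many objectives. It then pays to compile the hard constraints into a circuit that supports optimization. Decomposable negation normal form (DNNF) [5] is a standard choice, since any linear cost can be minimized over a DNNF circuit in linear time [7].

Koriche, Le Berre, Lonca and Marquis [13] asked how far this extends to nonlinear costs. They proved that quadratic submodular minimization is NP-hard even under an OBDD, and gave fixed-parameter algorithms for costs whose structure nearly agrees with that of the circuit. They concluded that compatibility between the two structures is what matters. Their conditions are sufficient ones, which leaves open what form of compatibility is necessary.

Consider a round trip whose feasible itineraries are compiled into an OBDD in chronological order, and a traveler who wants each choice on the way back to match the corresponding choice on the way out. Every preference crosses the middle of the diagram, so dynamic programming along the diagram needs exponentially many states. Yet the problem is easy, because the diagram can be processed from both ends at once. A necessary and sufficient condition must account for all such rearrangements. It must also account for the fact that different models of one DNNF circuit may be derived along different variable trees (vtrees).

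We say that a vtree is *$(a,v)$-compatible* with a cost function if its nodes can be recursively split in two so that every part cuts at most $a$ tree edges and at most $v$ disjoint pairs of interacting variables. The parts need not be connected. We prove three results.

- **Compatibility suffices (Theorem 1).** Suppose that some optimal model of a smooth DNNF circuit is derived along an $(a,v)$-compatible vtree. Given $a$ and $v$, an optimal model can be found in time $N^{O(a)}2^{O(v)}$, where $N$ is the instance size. Neither the vtree nor its splitting is needed.
- **Every incompatible pair encodes general constraint satisfaction (Theorem 2).** Let $k$ be large, and let $b$ be at least the logarithm of the number of variables. If a vtree and a set of scopes are not $(k,kb)$-compatible, they can express all binary constraint networks of degree four with domain size $2^b$ and up to $\Omega(k/\log^6k)$ variables. The reduction is non-uniform and has size $2^{O(b)}$.
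- **These two cases are exhaustive (Theorem 3).** Assume the Clique Hypothesis of Section 2, a non-uniform form of FPT ≠ W[1]. A parameter $p$ of the permitted vtrees and scopes gives non-uniform fixed-parameter tractability if and only if all these vtrees are $(O(1),\,h(p)+O(\log n))$-compatible, for some function $h$. Here $n$ is the number of variables plus the total size of the scopes.

The algorithm accepts arbitrary potentials, while the reduction uses only cut functions. Under the hypothesis, submodularity therefore adds no tractable case to this classification.

## 2 THE FRAMEWORK

Let $X$ be a set of at least two Boolean variables. An *interpretation* is an assignment to all of $X$. We write $[m]=\{1,\dots,m\}$, and $\log$ is in base two.

A *cost function* is a sum $f=\sum_i f_i$ of *potentials*. Each $f_i$ depends on a nonempty *scope* $Y_i\subseteq X$, takes values in $\mathbb Q_+\cup\{\infty\}$, and is accessed through a value oracle. Scopes are distinct and may have any size. Running times omit a factor polynomial in the bit length of the values.

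**Definition 1.** **MIN** is the following problem.

- **Input:** a hard constraint $C$ and a cost function $f$ over $X$.
- **Output:** a model of $C$ of minimum cost, or $\bot$ if $C$ has no model.

The *cut function* of a graph on $X$ counts the edges whose ends receive different values. It is quadratic and submodular. A *binary network* on a graph $\Gamma$ has one variable per vertex and one table of allowed pairs of values per edge.

Only the dichotomy and its corollaries use the following assumption.

**Clique Hypothesis.** *For every $c$ there are $\kappa$ and $\nu_0$ such that, for all $\nu\ge\nu_0$, no Boolean circuit of size $\nu^c$ decides whether a graph on $\nu$ vertices has a clique of size $\kappa$.*

This strengthens FPT ≠ W[1] by referring to circuits and to all large input sizes. We use this form because we classify arbitrary classes, which may be undecidable and may have hard members of only a few sizes.

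## 3 REPRESENTING HARD CONSTRAINTS

For a node $g$ of a circuit or tree, $\mathit{Var}(g)$ is the set of variables below $g$. The size $|C|$ of a circuit is its number of arcs.

**Definition 2 (Smooth DNNF).** A *smooth DNNF* circuit over $X$ is a rooted acyclic circuit of literals, or-nodes and binary and-nodes in which:

- the two children of an and-node have disjoint sets of variables;
- all children of an or-node have the same set of variables;
- the root $g_0$ satisfies $\mathit{Var}(g_0)=X$.

We also admit the constant $\bot$.

Every DNNF circuit can be put in this form in polynomial time.

We read such a circuit as a grammar. There is a *rule* $g\Rightarrow g_1g_2$ if $g$ is an and-node with children $g_1,g_2$, or reaches such a node through or-nodes only. Similarly, there is a rule $g\Rightarrow\ell$ if $g$ is the literal $\ell$, or reaches it through or-nodes only. A *derivation* is a binary tree of rules that starts at $g_0$ and ends in literals. These literals form a model of $C$, and every model arises in this way.

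A *vtree* [17] is an ordered full binary tree whose leaves are the variables of $X$. The *shape* of a derivation is the vtree obtained by replacing each literal by its variable and forgetting the other labels.

**Definition 3.** For a set $\mathcal T$ of vtrees over $X$, $\mathtt{DNNF}_{\mathcal T}$ is the set of smooth DNNF circuits all of whose derivations have their shape in $\mathcal T$.

**Example 1.** Up to smoothing, the set of all vtrees gives the whole DNNF language, and a single vtree gives structured DNNF. The right-linear vtrees, in which every left child is a leaf, give nondeterministic read-once branching programs. The vtrees with a fixed leaf order give *contiguous* circuits [20], which include the parsing circuits of context-free grammars.

Our hard instances are *sentential decision diagrams* (SDDs) [6]. An SDD at a leaf of a vtree $T$ is a constant or a literal of that variable. An SDD at an internal node is a disjunction $\bigvee_i\pi_i\wedge\sigma_i$. The *primes* $\pi_i$ are satisfiable, mutually exclusive and exhaustive SDDs at the left child, and the $\sigma_i$ are SDDs at the right child. Subcircuits may be shared. We write $\mathtt{SDD}_T$ for the SDDs at the root. For right-linear $T$, these correspond to OBDDs.

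Replacing $\top$ at a leaf $x$ by $x\vee\neg x$, and propagating $\bot$, turns an $\mathtt{SDD}_T$ circuit into a member of $\mathtt{DNNF}_{\{T\}}$. We leave this conversion implicit.

The next proposition is a variant of known width bounds [3, 6], and is proved in the Appendix. A constraint *crosses* a node $t$ if it has variables both inside and outside $\mathit{Var}(t)$.

**Proposition 1.** *Consider at most $2|X|$ constraints, given by tables of arity between $1$ and $\omega$. Suppose that, for each node $t$ of $T$, the constraints crossing $t$ involve at most $\omega$ variables altogether. Then an $\mathtt{SDD}_T$ circuit for their conjunction can be built in time $(|X|2^\omega)^{O(1)}$.*

## 4 REPRESENTING COST FUNCTIONS

The structure of a cost function is the hypergraph $\mathcal H$ of its scopes. Its *primal graph* $H$ joins two variables when they share a scope. We put $n=|X|+\sum_{Y\in\mathcal H}|Y|$, and the size of an instance is $N=n+|C|$. An edge *leaves* a set if exactly one of its ends is in that set.

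**Definition 4 (Compatibility).** A *hierarchy* of a vtree $T$ is obtained by splitting the set of all its nodes into two nonempty sets, and continuing recursively down to singletons. Every set that arises, including the first, is a *part*. We call $T$ *$(a,v)$-compatible* with $\mathcal H$ if it has a hierarchy in which, for every part $F$:

1. at most $a$ edges of $T$ leave $F$;
2. the edges of $H$ that leave $F$ contain no matching of size greater than $v$.

**Example 2.** Suppose that no set $\mathit{Var}(t)$ is left by more than $v$ disjoint edges of $H$. Split each subtree into its root and the remainder, and split the remainder into its two subtrees. This shows that $T$ is $(3,v)$-compatible.

**Example 3.** For the round trip, $T$ is right-linear on $x_1,\dots,x_{2m}$, and $H$ matches $x_i$ with $x_{2m+1-i}$. Example 2 gives only $v=m$. Removing nodes one at a time, working inward from both ends, shows that $T$ is $(3,1)$-compatible.

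**Definition 5 (Schema).** A *schema* is a pair $\Sigma=(\mathcal T,\mathcal H)$, where $\mathcal T$ is a nonempty set of vtrees and $\mathcal H$ is a hypergraph on the same variables. An instance $(C,f)$ *follows* $\Sigma$ if $C\in\mathtt{DNNF}_{\mathcal T}$ and $f$ has one potential, possibly zero, on each scope of $\mathcal H$.

The cut function of any subgraph of $H$ can be written on these scopes, by assigning each edge to a scope that contains it. The resulting potentials are submodular.

Let $\mathcal K$ be a class of schemas. A *structural parameter* is any function $p:\mathcal K\to\mathbb N$. We call **MIN** *non-uniformly FPT* on $\mathcal K$ if, for some function $h$, an algorithm solves the instances following each $\Sigma\in\mathcal K$ in time $h(p(\Sigma))N^{O(1)}$. The algorithm may read advice that depends on $\Sigma$ and $N$ and whose length obeys the same bound. Our algorithm needs no advice other than the two numbers $a$ and $v$.

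## 5 COMPLEXITY RESULTS

### 5.1 Minimization under Compatible Vtrees

A circuit may have exponentially many shapes, each with its own hierarchy. We search all of them together by assembling derivations from pieces that need not be connected.

A *fragment* is a multiset $F$ of rules in which each variable occurs in at most one literal rule, counting multiplicity. Its literals define an assignment $\mathbf y_F$ to a set $A(F)\subseteq X$. Give each circuit node $g$ a unit vector $e_g$. The *balance* $\partial F$ is the sum of the following terms:

- $e_g-e_{g_1}-e_{g_2}$ for each rule $g\Rightarrow g_1g_2$ in $F$;
- $e_g$ for each rule $g\Rightarrow\ell$ in $F$.

The balance determines $A(F)$. To see this, apply the linear map that sends $e_g$ to the indicator vector of $\mathit{Var}(g)$. By Definition 2, a binary rule contributes zero and a literal rule contributes its variable. In the same way, the map $e_g\mapsto2|\mathit{Var}(g)|-1$ recovers the number of rules.

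For $A\subseteq X$, choose a maximal matching among the edges of $H$ leaving $A$, by a fixed greedy procedure. Let $S(A)$ be its set of vertices. This set meets every edge leaving $A$. Since scopes are cliques of $H$, any scope that meets $A\setminus S(A)$ lies in $A\cup S(A)$. Let $f_A$ be the sum of the potentials whose scopes meet $A\setminus S(A)$.

A fragment $F$ is *admissible* if $\|\partial F\|_1\le a+1$ and $|S(A(F))|\le2v$. This depends only on its balance.

The operation PRUNE first discards the inadmissible fragments of a family. It then considers each remaining balance, with its set $A$, and each assignment $\mathbf s$ to $S(A)$. Among the fragments of that balance for which $\mathbf y_F$ agrees with $\mathbf s$, it keeps one that minimizes $f_A(\mathbf y_F,\mathbf s)$.

> **Algorithm 1: FM: Fragment Minimization**
>
> **Input:** a smooth DNNF circuit $C$, a cost function $f$, integers $a\ge1$ and $v\ge0$
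>
> **Output:** a model of $C$, or $\bot$
>
> 1. $\mathcal F\leftarrow$ PRUNE(all fragments with one rule)
> 2. **repeat** $2|X|$ times:
>    $\mathcal F\leftarrow$ PRUNE$(\mathcal F\cup\{F_1+F_2: F_1,F_2\in\mathcal F,\ A(F_1)\cap A(F_2)=\varnothing\})$
> 3. **return** $\mathbf y_F$ for the fragment $F\in\mathcal F$ of balance $e_{g_0}$, or $\bot$ if there is none

**Theorem 1.** *FM runs in time $N^{O(a)}2^{O(v)}$. If a model $\mathbf x$ of the smooth DNNF circuit $C$ has a derivation whose shape is $(a,v)$-compatible with $\mathcal H$, then FM returns a model of cost at most $f(\mathbf x)$.*

**Proof** A pruned family has at most $(2N+1)^{a+1}4^v$ members, each with at most $2(a+1)|X|$ rules. This gives the running time.

Suppose that $\partial F=e_{g_0}$. Then $A(F)=X$, and at most one such fragment is kept because $S(X)=\varnothing$. We claim that the left side $g$ of every rule of $F$ is true under $\mathbf y_F$, by induction on $|\mathit{Var}(g)|$. This is clear for a literal rule. For a rule $g\Rightarrow g_1g_2$, the balances at $g_1$ and $g_2$ are nonnegative. Both nodes are therefore left sides of rules of $F$, and both are true by induction. Since $g_0$ is a left side, $\mathbf y_F$ is a model.

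Say that a family *represents* $F$ if, for each assignment $\mathbf z$ to $X\setminus A(F)$, it contains a fragment $F'$ with

$$\partial F'=\partial F\quad\text{and}\quad f(\mathbf y_{F'},\mathbf z)\le f(\mathbf y_F,\mathbf z).$$

PRUNE preserves this property for admissible $F$. Indeed, let $A=A(F)$, and let $\mathbf s$ be the restriction of $(\mathbf y_{F'},\mathbf z)$ to $S(A)$. Replacing $F'$ by the fragment kept for $\mathbf s$ changes only variables in $A\setminus S(A)$. This does not increase $f_A$, and it leaves the other potentials unchanged.

Now take the derivation of $\mathbf x$ and a hierarchy witnessing compatibility. Each node of the shape carries one rule, so each part is a fragment. The terms of its balance cancel, except for one term per leaving tree edge and possibly one for the root. Every part is therefore admissible.

We show that each part of height at most $i$ in the hierarchy is represented after $i$ rounds. Line 1 handles singletons. Let $F=F_1+F_2$ be a split, and fix $\mathbf z$. Choose $F_1'$ representing $F_1$ for the completion $(\mathbf y_{F_2},\mathbf z)$. Then choose $F_2'$ representing $F_2$ for the completion $(\mathbf y_{F_1'},\mathbf z)$. The fragment $F_1'+F_2'$ is generated in the next round. It has balance $\partial F$ and is no worse than $F$ for $\mathbf z$, so $F$ is represented after pruning.

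The hierarchy has height less than $2|X|$. Hence the whole derivation is represented at the end. □

### 5.2 Minimization under Incompatible Vtrees

We now show that any vtree and hypergraph that fail to be compatible can carry hard instances.

**Theorem 2.** *There are constants $k_0$ and $\gamma>0$ with the following property. Let $k\ge k_0$ and $b\ge\log|X|$ be integers, and suppose that $T$ is not $(k,kb)$-compatible with $\mathcal H$. Let $\Gamma$ be a graph of maximum degree at most four with at most $\gamma k/\log^6k$ vertices.*

*Then there are a cut function $f$ of a subgraph of $H$, and a Boolean circuit of size $2^{O(b)}$, such that the circuit maps each binary network on $\Gamma$ with domain $\{0,1\}^b$ to a constraint $C\in\mathtt{SDD}_T$. The network is satisfiable if and only if $C$ has a model of cost zero. The constant in $O(b)$ is absolute.*

We transmit the values of the network along paths of the graph $G=T\cup H$. An internal node of $T$ can carry $O(b)$ bits, but a variable can carry only one, so the paths must not share variables. Throughout this subsection, "internal node" means an internal node of $T$.

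The first step is a highly connected set of variables. The proof is in the Appendix.

**Proposition 2.** *Let $b,q,K$ be positive integers with $2q+2b\le Kb$. If $T$ is not $(3K,Kb)$-compatible with $\mathcal H$, there is a set $W\subseteq X$ of size $q$ with the following property. Let $A,B\subseteq W$ be disjoint and of equal size. If a set $Z$ of internal nodes and a set $S$ of variables together meet every $A$–$B$ path of $G$, then $b|Z|+|S|\ge|A|$.*

Assume the hypotheses of Theorem 2. Let $m$ be the largest even integer for which $r=\lceil160\ln^2m\rceil$ satisfies $1600mr^2\le k$. Then $m/r=\Omega(k/\log^6k)$. Apply Proposition 2 with

$$s=256r^2b,\qquad q=ms,\qquad K=514mr^2.$$

Divide $W$ into *blocks* $W_1,\dots,W_m$ of size $s$, consecutive in the leaf order of $T$. For $I\subseteq[m]$, write $W_I=\bigcup_{i\in I}W_i$. Note that $m,r\le|X|\le2^b$.

The next proposition divides the variables into $r$ classes, each of which still connects the blocks well.

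**Proposition 3.** *The variables can be colored with $r$ colors so that the following holds. For each color, and each partition of $[m]$ into equal halves, $G$ contains $bm/2$ paths from the blocks of one half to the blocks of the other such that:*

1. *all their variables have that color, and no two paths share a variable;*
2. *each internal node lies on at most $b$ paths;*
3. *each block contains exactly $b$ of their ends.*

**Proof** Color the variables independently and uniformly at random. For $j\ge1$, consider a tuple $(I,J,Z,A)$ in which:

- $I,J\subseteq[m]$ are disjoint sets of size $j$;
- $Z$ is a set of fewer than $j$ internal nodes;
- $A$ is the set of variables in some union of components of $T-Z$.

An *obstacle* is a single variable of $W_I\setminus A$, a single variable of $W_J\cap A$, or an edge of $H$ leaving $A$. Every $W_I$–$W_J$ path in $G-Z$ contains an obstacle, since it cannot pass from $A$ to $X\setminus A$ within $T-Z$.

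Fix a maximal family $\mathcal M$ of disjoint obstacles, independently of the coloring. Its variables meet every obstacle. Proposition 2 gives $b|Z|+2|\mathcal M|\ge js$, and so $|\mathcal M|\ge js/4=64r^2bj$.

For a given color, each member of $\mathcal M$ is entirely of that color with probability at least $r^{-2}$, independently of the others. By the Chernoff bound, the probability that fewer than $bj$ members are of that color is at most $e^{-8bj}$.

The forest $T-Z$ has at most $2|Z|+1<2j$ components. The number of choices of a color and a tuple is therefore at most $r\,m^{2j}|X|^j2^{2j}\le2^{6bj}$. Since $\sum_{j\ge1}(2^6e^{-8})^{bj}<1$, some coloring gives every tuple $bj$ disjoint obstacles of every color. Fix such a coloring.

Let $G_i$ be the subgraph of $G$ induced by the internal nodes and the variables of color $i$. Let $I,J$ be as above, and suppose that internal nodes $Z$ and variables $S$ together meet every $W_I$–$W_J$ path of $G_i$. We claim that

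$$b|Z|+|S|\ge bj.\tag{1}$$

We may assume $|Z|<j$. Call a variable *reached* if it is reachable from $W_I$ in $G_i-(Z\cup S)$. Let $A$ consist of all variables in the components of $T-Z$ that contain a reached variable. Since variables are leaves of $T$, a variable of color $i$ outside $S$ belongs to $A$ exactly when it is reached. Every obstacle of color $i$ must therefore meet $S$, which proves (1).

Finally, fix the two halves. Give internal nodes capacity $b$ and variables capacity one. Let a source supply up to $b$ units to each block of the first half, and let a sink draw up to $b$ units from each block of the second, through their variables of color $i$.

Consider a cut that spares $j_1$ supplies and $j_2$ demands, and put $j=\min(j_1,j_2)$. By (1), its capacity is at least $b(m/2-j)+bj=bm/2$. An integral maximum flow gives the required paths. □

To combine the colors, we use the cut-matching game of Khandekar, Rao and Vazirani [12]. In round $i\in[r]$, we divide $[m]$ into equal halves, and an adversary supplies a $b$-regular bipartite multigraph $M_i$ between them. A *lazy walk* takes one step in each of $M_r,\dots,M_1$. At each step it stays in place with probability $1/2$, and otherwise follows a uniformly chosen incident edge. The Appendix proves the version we need.

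**Proposition 4.** *The halves can be chosen so that a lazy walk from any vertex ends at any given vertex with probability at least $1/(2m)$.*

**Proposition 5.** *Let $\Gamma$ have maximum degree at most four and at most $m/(256r)$ vertices. There are disjoint intervals $X_u$ of the leaf order, one per vertex $u$ of $\Gamma$, and $b$ paths of $G$ from $X_u$ to $X_w$ for each edge $uw$ of $\Gamma$, such that no two paths share a variable and each internal node lies on at most $16b$ paths.*

**Proof** Play the game of Proposition 4, answering round $i$ with the paths of color $i$ from Proposition 3. Call these paths *wires*. They are the edges of the multigraphs $M_i$. No two wires share a variable, each internal node lies on at most $rb$ wires, and $rb$ wires end in each block.

Give each vertex $u$ of $\Gamma$ its own $256r$ consecutive blocks, and let $X_u$ be the interval they span. Create $b$ *requests* for each edge $uw$. Independently for each request, choose uniformly a block of $u$, a block of $w$, and a meeting block in $[m]$. From each of the first two blocks, sample a lazy walk conditioned to end at the meeting block.

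Together the two walks give a sequence of at most $2r$ wires. Whenever consecutive wires meet in a block, join their ends by the path in $T$. We obtain a walk in $G$ from $X_u$ to $X_w$, called the *route* of the request.

We first bound the expected loads. By Proposition 4, averaging over the meeting block gives each walk at most twice its unconditioned probability. Each block starts at most $4b/(256r)$ walks in expectation. The steps are doubly stochastic, so if one unconditioned walk starts from every block, a given wire is used $1/b$ times in expectation. The expected number of routes using a given wire is thus at most $1/(32r)$.

A joining path for a block can visit an internal node $t$ only if that block has variables both inside and outside the subtree of a child of $t$. Subtrees span intervals of leaves, so there are at most four such blocks. A route through $t$ therefore uses one of at most $5rb$ specified wires. The expected number of routes through $t$ is at most $b$.

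We use the Lovász Local Lemma [1] in the following form. Give a bad event that depends on $j$ independent choices the *weight* $2^j$ times its probability. If, for each choice, the events depending on it have total weight at most $1/2$, then all bad events can be avoided. This is the general lemma with the weights as its parameters.

There are two kinds of bad event.

- Two given routes share a wire. For a fixed request, these events have total weight at most $4\cdot2r/(32r)=1/4$.
- A given set of $16b+1$ routes all visit a given internal node. For a fixed request, these events have total weight at most
$$|X|\,2^{16b+1}\frac{b^{16b}}{(16b)!}\le2^{b+1}(e/8)^{16b}\le\frac14.$$

Some choice of routes avoids all these events. Every variable of a route belongs to one of its wires, so these routes share no variables. It remains to shorten each route to a simple path with the same ends. □

**Proof (of Theorem 2)** Discard the isolated vertices of $\Gamma$, orient its edges arbitrarily, and fix the paths of Proposition 5.

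Consider two consecutive variables $x,y$ on a path. If the path joins them by an edge of $H$, put that edge into the cut function $f$. Otherwise it joins them through $T$, and we impose the hard constraint $x=y$. In a model of cost zero, each path thus carries one bit.

For each vertex $u$ of $\Gamma$, add a hard constraint $R_u$ on the at most $4b$ path ends in $X_u$. It requires a value $\alpha\in\{0,1\}^b$ such that:

- for each edge directed out of $u$, the ends of its $b$ paths spell $\alpha$;
- for each edge directed into $u$, the ends of its $b$ paths spell a value $\alpha'$ such that the table of that edge allows $(\alpha',\alpha)$.

Let $C$ be the conjunction of all these hard constraints. A solution of the network gives a model of cost zero. Conversely, the values $\alpha$ in a model of cost zero form a solution.

Each node of $T$ is crossed by at most $16b$ equalities. It is crossed by at most two constraints $R_u$, because the $X_u$ are disjoint intervals. Proposition 1 applies with $\omega=40b$ and builds an $\mathtt{SDD}_T$ circuit in time $2^{O(b)}$. The paths do not depend on the tables of the network, so they can be built into the reduction. □

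With $N=2^{\Theta(b)}$, Theorem 1 solves the $(k,kb)$-compatible case in time $N^{O(k)}$. Theorem 2 shows what a substantial improvement would entail. Exponent $k^{1-\varepsilon}$ on a pair that is not $(k,kb)$-compatible would give circuits of size $D^{O(k^{1-\varepsilon})}$ for the networks on every degree-four graph with up to $\gamma k/\log^6k$ vertices, at domain size $D=2^b$.

### 5.3 The Dichotomy

**Theorem 3.** *Assume the Clique Hypothesis. For every class $\mathcal K$ of schemas and every structural parameter $p$, the following are equivalent.*

1. **MIN** *is non-uniformly FPT on $\mathcal K$ with respect to $p$.*
2. *Deciding whether a model of cost zero exists is non-uniformly FPT on $\mathcal K$, when $C\in\mathtt{SDD}_T$ for some $T\in\mathcal T$ and $f$ is the cut function of a subgraph of $H$.*
3. *There are a constant $c$ and a function $h$ such that, for every $\Sigma=(\mathcal T,\mathcal H)\in\mathcal K$, every $T\in\mathcal T$ is $(c,\ h(p(\Sigma))+c\log n)$-compatible with $\mathcal H$.*

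*The implications $3\Rightarrow1\Rightarrow2$ hold without the hypothesis.*

**Proof** Under condition 3, Theorem 1 gives running time $2^{O(h(p))}N^{O(c)}$. Condition 2 is a special case of condition 1.

Assume condition 2. By the standard simulation of algorithms by circuits, there are a constant $d$ and a function $h\ge1$ such that, for each schema, these instances of size at most $N$ are decided by a circuit of size $(h(p)N)^d$.

Deciding whether a graph on $\nu=2^{b/2}$ vertices has a $\kappa$-clique is expressed by a binary network on the $\kappa\times\kappa$ grid with domain $\{0,1\}^b$. Variable $(i,j)$ holds a pair of vertices, which must be equal if $i=j$ and adjacent otherwise. Neighbors in a row agree on the first vertex, and neighbors in a column agree on the second.

Let $k=k(\kappa)\ge k_0$ be large enough for Theorem 2 to cover this grid. Let $b\ge\log(n\,h(p))$ be even. If some $T\in\mathcal T$ is not $(k,kb)$-compatible, then Theorem 2 and the assumed circuits decide $\kappa$-clique in size $2^{O(db)}\le\nu^{c'}$. The exponent $c'$ depends on $d$, but not on $\kappa$.

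Choose $\kappa$ and $\nu_0$ for this $c'$ from the Clique Hypothesis. For each schema, let $b$ be the least even integer that is at least $\max\{\log(n\,h(p)),\,2\log\nu_0\}$. Every $T\in\mathcal T$ must then be $(k,kb)$-compatible. Since $k$ and $\nu_0$ are constants, condition 3 follows. □

Taking $p$ constant gives the polynomial case.

**Corollary 1.** *Under the Clique Hypothesis,* **MIN** *takes non-uniform polynomial time on $\mathcal K$ if and only if, for some constant $c$, every permitted vtree is $(c,c\log n)$-compatible with the hypergraph of its schema.*

For the larger languages of Example 1, the criterion can be stated using $H$ alone. Let $\mu(H)$ be the maximum size of a matching. For an order $<$ on $X$, let $\mu_<(H)$ be the maximum size of a matching between a prefix and the remaining variables. The next proposition is proved in the Appendix.

**Proposition 6.** *For every integer $a\ge1$ there is a $\lambda$ such that, for every integer $v\ge1$:*

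1. *if $\mu(H)\ge\lambda v$, some right-linear vtree is not $(a,v)$-compatible;*
2. *if $\mu_<(H)\ge\lambda v$, some vtree with leaf order $<$ is not $(a,v)$-compatible.*

**Corollary 2.** *Assume the Clique Hypothesis.*

1. *If each schema of $\mathcal K$ permits all right-linear vtrees, then* **MIN** *is non-uniformly FPT if and only if $\mu(H)\le h(p)+O(\log n)$ for some function $h$.*
2. *If each schema permits exactly the vtrees with one leaf order $<$, then* **MIN** *is non-uniformly FPT if and only if $\mu_<(H)\le h(p)+O(\log n)$ for some function $h$.*

**Proof** By Example 2, every vtree is $(3,\mu(H))$-compatible. Every vtree with leaf order $<$ is $(3,2\mu_<(H))$-compatible, since an edge leaving an interval crosses one of its two boundaries. Theorem 3 gives sufficiency, and together with Proposition 6 it gives necessity. □

## 6 DISCUSSION

Table 1 summarizes the classification. Since condition 2 of Theorem 3 asks only whether the minimum is zero, allowing a multiplicative approximation does not change it.

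| Permitted vtrees | Language | Criterion |
|---|---|---|
| any set $\mathcal T$ | $\mathtt{DNNF}_{\mathcal T}$ | every $T\in\mathcal T$ is $(O(1),v)$-compatible |
| one vtree $T$ | structured DNNF or SDD on $T$ | $T$ is $(O(1),v)$-compatible |
| one leaf order | contiguous circuits | $\mu_<(H)\le v$ |
| all vtrees | DNNF | $\mu(H)\le v$ |

Table 1: Exact criteria for non-uniform fixed-parameter tractability under the Clique Hypothesis. Here $v=h(p)+O(\log n)$ for some function $h$.

**Related Work.** The closest work is [13]. Its fixed-parameter result for the number of binary scopes follows from Theorem 1 and Example 2. Its results on dissimilarity parameters and on DNF use features of a circuit other than its shapes, and Theorem 3 does not subsume them.

Zhang, Wang, Arenas and Van den Broeck [20] give sufficient conditions for multiplying circuits with different vtrees, including contiguous circuits that are not structured. Ganian, Schidler, Sorge and Szeider [9] give algorithms for networks with few large-domain variables in each bag of a tree decomposition. For a single vtree, Theorem 1 is close in spirit to these results. Its new feature is that the shape is unknown and may be any one of exponentially many. The positive part of Corollary 2(2) is essentially the classical intersection of a grammar with an automaton [2].

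Grohe [10] characterized the tractable structures for constraint satisfaction of bounded arity, and Marx [16] proved nearly tight conditional bounds on the exponent by embedding graphs. Both results allow every variable a large domain. For Boolean variables, Chandrasekaran, Srebro and Harsha [4] obtain conditional lower bounds in terms of treewidth. A bound whose exponent loses a growing factor in the treewidth cannot locate a threshold at $\Theta(\log n)$. In Theorem 2 the loss depends on $k$ alone, and not on $b$, which is what makes an exact dichotomy possible.

Several ingredients are borrowed. Balances come from the flow description of dynamic programs [15], and matchings as a measure of cuts come from maximum matching width [19]. Random splitting followed by a cut-matching game is the strategy of Rao and Zhou [18], based on Karger's sampling [11]. Here variables are sampled, and the vtree supplies the bound on the number of cuts. The use of the Local Lemma for disjoint paths follows work such as [14].

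**Perspectives.** Schemas do not restrict the sharing of subcircuits. Classifying tree-shaped circuits, where submodularity does help [13], remains open. Our lower bound also treats the circuit as part of the input, as **MIN** does. It would be useful to know whether it survives arbitrary further preprocessing of the circuit under a comparable hypothesis.

## APPENDIX

**Proof (of Proposition 1)** Let $C_t$ be the conjunction of the constraints contained in $\mathit{Var}(t)$, and let $B_t$ be the set of variables of the constraints crossing $t$. The *cells* of $t$ are $\neg C_t$ and the functions $C_t\wedge\sigma$, where $\sigma$ assigns $B_t\cap\mathit{Var}(t)$. They partition the assignments to $\mathit{Var}(t)$.

Let $t^*$ be the highest ancestor of $t$, possibly $t$ itself, from which $t$ is reached by right edges only. Let $\mathcal E_t$ consist of the two constants and the functions obtained from cells of $t^*$ by fixing the variables outside $\mathit{Var}(t)$. Each nonconstant member is determined by the cell and by values on $B_t\setminus\mathit{Var}(t)$. There are thus $O(4^\omega)$ descriptions.

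Let $t$ have children $t_l,t_r$, and let $\varphi\in\mathcal E_t$. The result of fixing $\mathit{Var}(t_l)$ in $\varphi$ depends only on the cell $\pi$ of $t_l$ containing the assignment. Indeed, on $\neg C_{t_l}$ the result is a fixed constant. On the other cells only the variables in $B_{t_l}$ matter, since $B_{t^*}\cap\mathit{Var}(t_l)\subseteq B_{t_l}$. Hence

$$\varphi=\bigvee_\pi\pi\wedge\varphi_\pi,\qquad\pi\in\mathcal E_{t_l},\quad\varphi_\pi\in\mathcal E_{t_r}.$$

A description of $\varphi_\pi$ is computed from the tables. Build these disjunctions bottom-up, omitting unsatisfiable primes. The total size is $O(|X|8^\omega)$, and the required conjunction is a cell of the root. □

**Proof (of Proposition 2)** We adapt a standard argument for highly connected sets [8]. As in [9], form a graph $G'$ from $G$ by replacing each internal node by a clique of $b$ twins. Suppose that no suitable $W$ exists. Then every set of $q$ variables has disjoint subsets $A,B$ of equal size that are not joined by $|A|$ disjoint paths in $G'$.

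A *separation* is a pair $(L,R)$ covering the vertices, with no edge between $L\setminus R$ and $R\setminus L$. Put $D=L\cap R$. Call the separation *anchored* if $|D|\le q$ and $G'[L]$ contains $|D|$ disjoint paths from $X$ to $D$. We claim that $G'[R]$ then has a tree decomposition with bags of size at most $2q+2b$, one of which contains $D$. We use induction on $|R|+|R\setminus L|$.

If $R\setminus L$ contains no variable, it induces a subgraph of a tree of $b$-cliques. It has a decomposition with bags of size at most $2b$, and we add $D$ to each bag. If $R\setminus L$ contains a variable $x$ and $|D|<q$, apply induction to $(L\cup\{x\},R)$.

Otherwise $|D|=q$. Choose $A,B$ as above among the starting points of the anchoring paths. Let $A',B'\subseteq D$ be the corresponding ends, and put $D_0=D\setminus(A'\cup B')$. The graph $G'[R\setminus D_0]$ has no $|A|$ disjoint $A'$–$B'$ paths, since these would extend to disjoint $A$–$B$ paths. By Menger's theorem it has a separation $(R_1,R_2)$ with $A'\subseteq R_1$ and $B'\subseteq R_2$, whose intersection $Z$ has size less than $|A|$. It also has $|Z|$ disjoint $A'$–$B'$ paths, each meeting $Z$ once.

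The separation $(L\cup R_2,\ R_1\cup D_0)$ has intersection $D_0\cup A'\cup Z$, of size less than $q$. It is anchored: vertices of $D_0\cup A'$ keep their paths, and each vertex of $Z\setminus A'$ follows its Menger path to $B'$ and then an old anchoring path. Its second side omits the nonempty set $B'\setminus Z$, so induction applies. The same holds with $R_1$ and $R_2$ exchanged. Joining the two decompositions through a new bag $D\cup Z$ proves the claim.

Apply the claim to $(\varnothing,V(G'))$. Keep an internal node in a bag exactly when all its twins are there. Every clique lies in some bag, so this is a tree decomposition of $G$. Each bag has at most $K$ internal nodes and at most $Kb$ variables.

By duplicating bags, make the decomposition rooted and binary, and attach each node of $T$ to its own leaf, whose bag contains that node. For a variable, choose a bag that also contains its parent. The nonempty sets attached below the nodes of the decomposition form a hierarchy.

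Every edge leaving such a set has an end in the corresponding bag. For an edge of $T$, this end can be taken to be internal, by our choice for variables. Thus at most $3K$ tree edges leave the set, and at most $Kb$ variables cover the edges of $H$ that leave it. So $T$ is $(3K,Kb)$-compatible, a contradiction. □

**Proof (of Proposition 4)** We follow the potential argument of [12]. After round $i$, let $y_u$ be the distribution of a lazy walk from $u$ through $M_i,\dots,M_1$, minus the uniform distribution. Then $\sum_uy_u=0$. Put $\Phi=\sum_u\|y_u\|^2$, which is initially less than $m$.

The next round replaces $y_u$ by the average of $(y_u+y_w)/2$ over the edges $uw$ at $u$. By convexity and the parallelogram identity, $\Phi$ decreases by at least

$$\frac1{2b}\sum_{uw\in M_{i+1}}\|y_u-y_w\|^2.\tag{2}$$

Choose $\xi\in\{\pm1\}^m$ uniformly, and put $\alpha_u=\langle y_u,\xi\rangle$. The sum $\sum_u\alpha_u^2$ has mean $\Phi$ and never exceeds $m\Phi$. By Hoeffding's inequality, the bounds

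$$(\alpha_u-\alpha_w)^2\le8\ln m\,\|y_u-y_w\|^2$$

hold for all pairs, except with probability at most $m^{-2}\le1/(2m)$. Some $\xi$ therefore satisfies all these bounds and has $\sum_u\alpha_u^2\ge\Phi/2$.

Divide $[m]$ into halves at a median $\theta$ of the $\alpha_u$. For any answer of the adversary,

$$\sum_{uw\in M_{i+1}}(\alpha_u-\alpha_w)^2\ge b\sum_u(\alpha_u-\theta)^2\ge b\sum_u\alpha_u^2,$$

where the last step uses $\sum_u\alpha_u=0$. The decrease (2) is thus at least $\Phi/(32\ln m)$. After $r$ rounds, $\Phi\le m^{-4}$. Every probability is then at least $1/m-1/m^2\ge1/(2m)$. □

**Proof (of Proposition 6)** Put $K=2(a+1)$. A *grid* in $T\cup H$ consists of $K$ disjoint connected subgraphs of $T$ (rows), $K$ disjoint subgraphs of $T\cup H$ (columns), and a marked node common to each row and each column. We require that the edges of $H$ in the columns form a matching. We also require that the marked nodes of a column stay connected in it after fewer than $v$ of these edges are deleted.

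A grid excludes $(a,v)$-compatibility. In any hierarchy, some part $F$ contains between one third and two thirds of the $K^2$ marked nodes. If $F$ separates the marked nodes of a row, a tree edge of that row leaves $F$. If it separates those of a column, then a tree edge or $v$ matching edges of that column leave $F$. Compatibility would allow at most $a$ separated rows and $a+1$ separated columns. The marked nodes of all other rows and columns would lie on one side. The other side would have at most $a(a+1)<K^2/3$ marked nodes, a contradiction.

For item 1, take a matching of size $K^2v$. Arrange variables in consecutive segments $(i,j)\in[K]^2$, in lexicographic order, so that $v$ matching edges join segment $(i,j)$ to segment $(i+1,j)$ for each $i<K$. Put the unused variables last, and take the right-linear vtree for this order. Row $i$ consists of the parents of the variables in the segments $(i,\cdot)$. Column $j$ consists of the segments $(\cdot,j)$, their parents, and the tree edges and chosen matching edges among them. This is a grid.

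For item 2, put $L=K(K+1)$ and $M=L^2$. Take a matching of size $M^3v$ across a prefix, and divide its ends on each side into $M$ consecutive groups of size $M^2v$. Call two groups *linked* if at least $v$ matching edges join them. Unlinked pairs carry fewer than $M^2v$ edges in total, so any $j$ groups on one side are linked to at least $j$ groups on the other. Hall's theorem gives a perfect matching of linked pairs. By the Erdős–Szekeres theorem, some $L$ of these pairs occur in the same order, or in opposite orders, on the two sides. Keep a *bundle* of $v$ edges from each.

On each side, put the ends of each bundle under their own subtree. Read the bundles in order as $K+1$ layers of $K$ bundles, numbered alternately $1,\dots,K$ and $K,\dots,1$. For $i\in[K]$, join the $2K$ subtrees of layers $i$ and $i+1$ one at a time, from the middle outward and alternating between the layers. Do this on the prefix side for odd $i$, and on the other side for even $i$.

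The new nodes form a path, which is row $i$. Two subtrees with the same number are attached to the same node or to adjacent nodes of this row. Column $j$ consists of the bundles numbered $j$, their subtrees and their attachment nodes. Complete the vtree while respecting the order, inserting each unused variable as the sibling of a neighboring leaf. The insertions only subdivide edges, so we obtain a grid. Thus $\lambda=M^3$ suffices for both items. □
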